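# Curvature-free Convergence of Extrapolated Proximal Splitting on Hadamard Manifolds Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shu, Jiang, Shi and Wang used quasilinearization to analyze proximal methods on Hadamard manifolds without a lower curvature bound, and proposed treating other algorithms in the same way. We determine how far this program can go for proximal splitting methods with fixed real algebraic coefficients. The objective is a finite sum of Lipschitz geodesically convex functions, the step size is proportional to $T^{-1/2}$, and the error is the average gap over $T$ iterations.

If a method combines points only by geodesic interpolation, then convergence on the real line implies the rate $O(T^{-1/2})$ uniformly over all Hadamard manifolds. Once extrapolation is allowed, the existence of such a rate is undecidable. We construct methods that all have error $O((1+\kappa)T^{-1/2})$ when the curvature is at least $-\kappa$. Without a curvature bound, each has worst-case error either $O(T^{-1/2})$ or at least $\sqrt T/16$, and no algorithm can tell which.

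## 1 Introduction

Geodesic convexity ($g$-convexity) carries much of convex optimization over to curved spaces, but the guarantees often acquire a dependence on curvature. We study this dependence for the problem
$$\min_{x\in\mathcal M}F(x):=\sum_{i=1}^m f_i(x),\tag{1}$$
where $\mathcal M$ is a Hadamard manifold and each $f_i$ is $g$-convex and 1-Lipschitz. The dependence usually enters through the following estimate.

**Proposition 1 (Zhang and Sra [23]).** *Suppose the sectional curvature is at least $-\kappa$. Then $x^+=\mathrm{Exp}_x(-\eta v)$ satisfies*
$$2\eta\langle -v,\mathrm{Exp}_x^{-1}z\rangle_x\le d^2(x,z)-d^2(x^+,z)+\frac{\sqrt\kappa\,d(x,z)}{\tanh(\sqrt\kappa\,d(x,z))}\,\eta^2\|v\|^2 .$$

Using it requires **(A1)** a lower curvature bound and **(A2)** a bound on the trajectory. Shu, Jiang, Shi and Wang [19] asked whether both can be dropped at no cost in the rate. They analyzed two proximal methods by quasilinearization, and named subgradient, variance-reduced and accelerated methods as further targets. Methods with momentum or over-relaxation prolong geodesics, and this operation is delicate without (A1).

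**Example 1.** Give $\mathbb R^2$ the metric $dx^2+(1+\Lambda x^2)^2d\theta^2$, where $\Lambda>0$. This is a Hadamard manifold. As $\Lambda\to\infty$, the origin becomes a midpoint between $(1,0)$ and each of $(-1,0)$ and $(0,1)$. A tiny perturbation can therefore send a prolonged geodesic to an entirely different place.

The general form of the question in [19] is thus the following.

> *Given a method that has a convergence rate under (A1), can one determine whether it keeps that rate without (A1)?* **(Q)**

We answer (Q) for the class of methods in Definition 3. Assumption (A2) is never used.

For methods that only interpolate:

- The curvature-free rate $O(T^{-1/2})$ holds if and only if the method converges on the real line. This can be checked by linear algebra (Theorem 1).

For methods that also extrapolate:

- No algorithm distinguishes a curvature-free rate $O(T^{-1/2})$ from worst-case divergence. This holds even for methods that are guaranteed to have the rate under (A1) and that differ only in their coefficients (Theorem 2).
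- The set of coefficients giving curvature-free convergence need not be semialgebraic (Corollary 1).

The hard methods are built for the reduction, and they use a fixed but large number $m$ of components.

| | Object | Conclusion |
|---|---|---|
| Zhang and Sra [23] | gradient and subgradient methods | rates under (A1), (A2) |
| [1, 18, 19] | particular proximal methods | convergence without (A1) |
| [6, 7, 12] | algorithms with a gradient oracle | curvature cannot be ignored |
| [9] | finite subsets of CAT(0) spaces | embeddability is undecidable |
| **Theorem 1** | all interpolating methods of Definition 3 | **(A1) is never needed** |
| **Theorem 2** | methods of Definition 3 | **the need for (A1) is undecidable** |

*Table 1: Comparison with earlier work.*

### 1.1 Prior Arts

Bačák [1] and Ohta and Pálfia [18] proved convergence of cyclic and random proximal splitting in nonpositive curvature. The lower bounds in [6, 7, 12] show that curvature slows down all algorithms in certain first-order models. Here the oracle does admit a curvature-free rate, and the issue is whether a given method attains it. In Euclidean space, the worst case of a fixed-coefficient method over a finite horizon is computed by semidefinite programming [8, 20].

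Quasilinearization is due to Berg and Nikolaev [3]. It belongs to the study of Gromov's problem of describing the finite subsets of CAT(0) spaces [11], which Toyoda solved for five points [21]. The closest earlier result is [9], where embeddability into CAT(0) spaces is proved undecidable by way of a word problem. That theorem does not settle (Q), for two reasons. First, finite subsets of CAT(0) spaces need not be approximable in Hadamard manifolds [14, 22]. Second, an optimization method is not handed a configuration. It has to generate one from a single starting point and convex functions.

We borrow the Poisson equation from stochastic approximation [2], warped products from Bishop and O'Neill [4], and the encoding of Post's problem by matrices from Paterson [17]. Lemma 1 is a smooth substitute for Reshetnyak's gluing theorem [5, II.11].

Section 2 collects the geometric tools. Section 3 proves the two theorems. Section 4 constructs the configurations used in Theorem 2.

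## 2 Quasilinearization and Warped Products

### 2.1 Hadamard manifolds and notations

On a Hadamard manifold, write $x\#_\tau y=\mathrm{Exp}_x(\tau\,\mathrm{Exp}_x^{-1}y)$ for $\tau\in\mathbb R$. For $\tau\in[0,1]$ this point is defined in every CAT(0) space, and
$$d^2(z,x\#_\tau y)\le(1-\tau)d^2(z,x)+\tau d^2(z,y)-\tau(1-\tau)d^2(x,y).\tag{2}$$
The distance is jointly convex. Ultralimits of pointed CAT(0) spaces are CAT(0), and $\#_\tau$ passes to the limit for $\tau\in[0,1]$; see [5, II.2–II.3].

Let $\mathrm{prox}_{\eta f}(x)$ be the minimizer of $f+\frac1{2\eta}d^2(x,\cdot)$. If $f$ is $g$-convex and $L$-Lipschitz, this map moves points by at most $L\eta$. If $f=L\,d(\cdot,A)$ with $A$ closed and convex, it moves $x$ toward its nearest point in $A$ by $\min\{L\eta,d(x,A)\}$.

### 2.2 Quasilinearization

The quasilinearized inner product is
$$\langle\overrightarrow{xy},\overrightarrow{zw}\rangle=\tfrac12\big(d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)\big).$$
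For $z=\mathrm{prox}_{\eta f}(z')$ and any $x^*$, we have [1, 19]
$$\eta\,(f(z)-f(x^*))\le\langle\overrightarrow{z'z},\overrightarrow{zx^*}\rangle.\tag{3}$$

**Definition 1 (line system).** A *line system* consists of an integer $n$ and a finite list of *tests* $(\alpha,j,\gamma)$, where $\alpha\in\{\pm1,\dots,\pm n\}$, $j\in\{1,\dots,n\}$ and $\gamma\in[-1,1]$. A *realization* consists of points $o,p_{\pm1},\dots,p_{\pm n}$ in a CAT(0) space with $d(o,p_{\pm j})=1$ and $d(p_j,p_{-j})=2$, such that every test satisfies
$$\langle\overrightarrow{op_\alpha},\overrightarrow{op_{\pm j}}\rangle=\pm\gamma .$$

Consider a finite nonempty family of matrices $S_i\in\mathbb R^{q\times q}$, $i\in I$, with $\|S_i\|\le1$, a finite family $V$ of nonzero vectors, and a vector $\ell$ with $|\ell|\le1$. Call $(S,V,\ell)$ *nonnegative* if $\ell\cdot Wv\ge0$ for every $v\in V$ and every finite product $W$ of the $S_i$, including the empty product.

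**Proposition 2.** *To each $(S,V,\ell)$ one can associate a line system with the following properties.*

1. *It has no realization in a Euclidean space.*
2. *If it has a realization, then $(S,V,\ell)$ is nonnegative.*
3. *If $(S,V,\ell)$ is nonnegative, then its equations can be satisfied with arbitrarily small error in Hadamard manifolds of dimension $(q+1)(|I|+2)+2|I|+2$.*

*The number of lines and the indices of the tests depend only on $q,|I|,|V|$. The numbers $\gamma$ are semialgebraic functions of the data, and are computable algebraic numbers when the data are rational.*

The proof is in Section 4.

### 2.3 Convexity over warped products

Let $A\subset\mathcal M$ be compact and convex. A vector $\nu\in T_p\mathcal M$ is *normal to $A$* at $p\in A$ if $\langle\nu,\mathrm{Exp}_p^{-1}y\rangle_p\le0$ for all $y\in A$.

**Definition 2.** A $g$-convex function $f$ is *$A$-monotone* if its directional derivative satisfies $f'(p;\nu)\ge0$ for all such $p$ and $\nu$.

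For example, $d^2(o,\cdot)$ is $A$-monotone when $o\in A$.

**Lemma 1.** *Let $o\in A$, let $f$ be $A$-monotone, and let $0<\varepsilon<1/2$. There is a Hadamard metric on $\mathcal M'=\mathcal M\times\mathbb R$ for which $\mathcal M=\mathcal M\times\{0\}$ is isometrically embedded and the projection $\Pi:\mathcal M'\to\mathcal M$ is 1-Lipschitz. With $h^\pm=(o,\pm1)$, it has these properties.*

1. *$d(h^+,h^-)=2$, and $d^2(x,h^\pm)=d^2(x,o)+1$ for $x\in A$.*
2. *$d(x,h^\pm)\ge d(x,A)+1-3\varepsilon$ for $x\in\mathcal M$ with $d(o,x)\le1$.*
3. *The function $(f+\varepsilon d^2(o,\cdot))\circ\Pi$ is $g$-convex. It is $B$-monotone whenever $B\subset\mathcal M$ is compact and convex, $o\in B$, and $f$ is $B$-monotone.*

*Proof.* Put $g=f+\varepsilon d^2(o,\cdot)$ and $d_A=d(\cdot,A)$. Along a unit-speed normal ray of $A$, the function $g$ has nonnegative initial slope and is $2\varepsilon$-strongly convex. Hence every subgradient $\xi$ of $g$ outside $A$ satisfies
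$$\langle\xi,\operatorname{grad}d_A\rangle\ge2\varepsilon d_A.\tag{4}$$

Strongly convex functions can be uniformly approximated by smooth convex ones [10]. Applying this to $d_A+d^2(o,\cdot)/j$ gives smooth convex $\rho_j\to d_A$, locally uniformly. Limits of their gradients are subgradients of $d_A$, which is differentiable off $A$. So the gradients converge uniformly on compact subsets of $\mathcal M\setminus A$.

For large $j$, the convex set $A'=\{\rho_j\le\varepsilon/4\}$ contains $A$ and has smooth boundary lying in $\{\varepsilon/8\le d_A\le\varepsilon/2\}$. By (4), for large $j$ the function $g$ increases along the outer normal rays of $A'$.

Choose a smooth, convex, nondecreasing $\chi$ that vanishes on $(-\infty,\varepsilon/4]$ and has $\chi(\varepsilon/2)\ge1/\varepsilon$. Since $d_{A'}$ is smooth outside $A'$, the function $\omega=1+\chi(d_{A'})$ is smooth and convex. It equals 1 on $A$ and is at least $1/\varepsilon$ where $d_A\ge\varepsilon$. Moreover $\langle\xi,\operatorname{grad}\omega\rangle\ge0$ for every subgradient $\xi$ of $g$.

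Add the term $\omega^2d\theta^2$ to the metric of $\mathcal M$. The resulting warped product is a Hadamard manifold [4, §7]. Its metric dominates the product metric and agrees with it over $A$. This gives the embedding, the projection and (1).

For (2), the geodesic from $x$ to $h^\pm$ has length at most 2. Before it first meets $\{d_A\le\varepsilon\}$, it travels at least $d_A(x)-\varepsilon$ and changes $\theta$ by at most $2\varepsilon$. The rest has length at least $1-2\varepsilon$.

For (3), a geodesic $(y(t),\theta(t))$ satisfies $\nabla_t\dot y=\omega\dot\theta^2\operatorname{grad}\omega$. With $\xi$ a subgradient at $y(0)$,
$$g(y(t))+g(y(-t))-2g(y(0))\ge t^2\omega\dot\theta^2\langle\xi,\operatorname{grad}\omega\rangle+o(t^2)\ge o(t^2).$$
A continuous function with this property at every point is convex, so $g\circ\Pi$ is $g$-convex. Finally, the horizontal part of a vector normal to $B$ in $\mathcal M'$ is normal to $B$ in $\mathcal M$, and $g$ is $B$-monotone. ∎

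## 3 Proximal Splitting Methods over Hadamard Manifolds

**Definition 3 (method).** A *method* for (1) has finitely many registers, all initialized at $x_0$. It repeats $T$ times a fixed finite list of instructions of the forms
$$x_a\leftarrow\mathrm{prox}_{c\eta f_i}(x_b),\qquad x_a\leftarrow x_b\#_\tau x_{b'} .$$
Here $\eta=T^{-1/2}$, and each instruction has its own real algebraic coefficient $c>0$ or $\tau$. The value of a designated output register after $k$ loops is $y_k$. The method is *interpolating* if every $\tau$ lies in $[0,1]$.

The worst-case error is
$$\mathcal E_\kappa(T)=\sup\ \frac1T\sum_{k=1}^T\big(F(y_k)-F(x^*)\big).$$
The supremum runs over Hadamard manifolds with curvature at least $-\kappa$, problems (1) having a minimizer $x^*$, and starting points with $d(x_0,x^*)\le1$. We write $\mathcal E_\infty$ when there is no curvature bound. Constants below may depend on the method.

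### 3.1 Methods with interpolation

An interpolating method with $L$ instructions defines a finite Markov chain that runs backward in time. The state $s=(l,a)$, with $l\in\mathbb Z/L$, stands for register $a$ just after instruction $l$. The chain moves to $s'=(l-1,b)$, where $b$ is the register from which the value came:

- if instruction $l$ does not write to $a$, then $b=a$;
- for a proximal step, $b$ is its argument;
- for an interpolation, $b$ is the first or second argument, with probabilities $1-\tau$ and $\tau$.

Set $c(s)=c\,e_i\in\mathbb R^m$ if instruction $l$ writes $\mathrm{prox}_{c\eta f_i}$ to $a$, and $c(s)=0$ otherwise. Call the method *balanced* if, on each recurrent class reachable from the output state, the stationary mean of $c(s)$ is a positive multiple of $\mathbf 1=(1,\dots,1)$.

**Theorem 1.** *For an interpolating method, the following are equivalent.*

1. *Its worst-case error on $\mathcal M=\mathbb R$ tends to zero.*
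2. *It is balanced.*
3. *$\mathcal E_\infty(T)=O(T^{-1/2})$.*

*In particular, (3) is decidable for interpolating methods.*

*Proof.* Clearly (3) implies (1). Fix a reachable recurrent class, with stationary law $\pi$ and mean $w=\sum_s\pi(s)c(s)$. On this class, the Poisson equation
$$c(s)=w+H(s)-\mathbb E H(s')$$
has a solution. Put $C=\max_s\|H(s)\|_1$. Let $z=z_t(s)$ be the value in state $s$ after $t$ instructions, where $t\equiv l \pmod L$, and let $z'=z_{t-1}(s')$.

**(2) implies (3).** Put $g=(f_i-f_i(x^*))_i$ and $G=F-F(x^*)$. Inequality (2) for interpolations and inequality (3) for proximal steps both read
$$d^2(z,x^*)+\mathbb E\,d^2(z,z')+2\eta\,c(s)\cdot g(z)\le\mathbb E\,d^2(z',x^*).$$
Define $v_t(s)=d^2(z,x^*)+2\eta H(s)\cdot g(z)$. Since the $f_i$ are 1-Lipschitz,
$$v_t(s)+2\eta\,w\cdot g(z)\le\mathbb E v_{t-1}(s')+\mathbb E\big[2C\eta\,d(z,z')-d^2(z,z')\big]\le\mathbb E v_{t-1}(s')+C^2\eta^2 .$$
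Also $v_t\ge-C^2\eta^2$ and $v_0\le1+2C\eta$. Average with the weights $L\pi(l,\cdot)$ and telescope over $t\le LT$. Because $w\cdot g$ is a positive multiple of $G\ge0$, we obtain
$$\sum_tG(z_t(s))=O(\sqrt T)\tag{5}$$
for every reachable recurrent state $s$.

In every state, convexity and Lipschitz continuity give $G(z)\le\mathbb E G(z')+O(\eta)$. Iterate this from the output until the chain enters a recurrent class or reaches time zero. The entrance time has finite mean. Summing over the $T$ outputs therefore bounds $\sum_kG(y_k)$ by the sums (5), plus $O(\eta T)+O(1)$. This proves (3).

**(1) implies (2).** Suppose $w\ge0$ is not a positive multiple of $\mathbf1$. Choose $b\in[-1,1]^m$ with $w\cdot b=0$ and $\mathbf 1\cdot b>0$. Take $f_i(x)=\max\{-x,b_ix\}$ and $x_0=1$, so that $x^*=0$.

All registers stay nonnegative, and $z\ge\mathbb Ez'-\eta\,c(s)\cdot b$. On the class, the Poisson equation then gives $z\ge1-2C\eta$ at all times. The output state reaches the class in a fixed number of steps with some probability $p>0$. Hence $y_k\ge p-O(\eta)$ for all but boundedly many $k$, and the error does not tend to zero. ∎

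### 3.2 Methods with extrapolation

Take a line system with $n$ lines and $N\ge1$ tests. Set $m=2n+2N+2$ and $P_i=\mathrm{prox}_{\eta f_i}$. For $\lambda\in[0,2]$, define the reflection of $z$ about the register $x$ by
$$\mathrm R_\lambda(z)=(P_iz)\,\#_{1+\lambda}\,(P_ix).$$
Each of the $2n+2N$ reflections in the loop below uses its own index $i\le m-2$.

> **Algorithm 1.** Initialize $x=y=x_0$, take $y$ as the output register, and repeat:
>
> 1. $x\leftarrow P_m\cdots P_1x$.
> 2. For $j=1,\dots,n$, set $z_j\leftarrow\mathrm R_1(y)$ and $z_{-j}\leftarrow\mathrm R_1(z_j)$.
> 3. For each test $(\alpha,j,\gamma)$, put $a_\pm=\sqrt{(1\pm\gamma)/2}$ and compute the two points $\mathrm R_{2a_\pm}(z_\alpha\#_{1/2}z_{\pm j})$. List all these points as $q_1,\dots,q_{2N}$.
> 4. For $i=1,\dots,2N$, set $y\leftarrow y\#_{1/i}q_i$.
> 5. $y\leftarrow P_{m-1}y$.

A *$\delta$-run* is an execution of Steps 2–4 in a CAT(0) space in which each $\mathrm R_\lambda(z)$ is replaced by any point $z'$ with
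$$d\big(x,\ z\#_{1/(1+\lambda)}z'\big)\le\delta .$$
Since $P_i$ moves points by at most $\eta$, the algorithm performs $2\eta$-runs. Let $s$ and $s'$ be the values of $d(x,y)$ before and after a run.

**Lemma 2.** *Every $\delta$-run satisfies $s'\le s+18\delta$. If the line system has no realization, there is $\nu\in\mathbb N$ such that every $\delta$-run satisfies*
$$s'\le(1-1/\nu)s+\nu\delta.\tag{6}$$
*If it has no Euclidean realization, there is $\nu$ such that (6) holds on Hadamard manifolds with curvature at least $-\kappa$, whenever $\kappa s^2\le1/\nu$.*

*Proof.* A reflection satisfies $|d(x,z')-\lambda d(x,z)|\le(1+\lambda)\delta$. Hence $|d(x,z_\alpha)-s|\le4\delta$ for all $\alpha$. Also, the midpoint of $z_j$ and $z_{-j}$ is within $\delta$ of $x$. Fix a test and put $r_\pm=d(x,z_\alpha\#_{1/2}z_{\pm j})$. By (2),
$$r_\pm^2\le(s+5\delta)^2-\tfrac14d^2(z_\alpha,z_{\pm j}),\qquad d^2(z_\alpha,z_j)+d^2(z_\alpha,z_{-j})\ge4(s-5\delta)_+^2 .\tag{7}$$
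Thus $r_+^2+r_-^2\le(s+15\delta)^2$. Convexity of $d(x,\cdot)$ and $a_+^2+a_-^2=1$ give
$$s'\le\frac1N\sum_{\text{tests}}(a_+r_++a_-r_-)+3\delta\le s+18\delta .$$

Suppose $\delta=0$ and $s'=s=1$. Then $r_\pm=a_\pm$ for every test, and equality holds in (7). This gives $d^2(z_\alpha,z_{\pm j})=2\mp2\gamma$, so $x$ and the $z_\alpha$ form a realization.

Now suppose that (6) fails for every $\nu$. For the failing runs, the first bound forces $\delta/s\to0$. Rescale them so that $s=1$ and take an ultralimit. The result is a $0$-run with $s'=1$, which yields a realization.

If in addition $\kappa s^2\le1/\nu$, the rescaled curvatures tend uniformly to zero. By Rauch's comparison theorem, $\mathrm{Exp}_x^{-1}$ then has distortion tending to 1 on bounded balls. The limiting realization is therefore isometric to a Euclidean one. ∎

An instance of Post's correspondence problem is a list of pairs of words. A solution is a nonempty sequence of these pairs whose two concatenations agree. The existence of a solution is undecidable already for five pairs [16].

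**Theorem 2.** *From each instance of Post's problem with five pairs one can compute a method, in the sense of Definition 3, with the following properties.*

1. *There is a constant $C$ such that $\mathcal E_\kappa(T)\le C(1+\kappa)/\sqrt T$ for all $\kappa\ge0$ and all $T$.*
2. *If the instance has a solution, then $\mathcal E_\infty(T)=O(T^{-1/2})$.*
3. *If it has none, then $\mathcal E_\infty(T)\ge\sqrt T/16$ for all $T$, already for manifolds of dimension 62.*

*These methods differ only in their coefficients $\tau$. Consequently, it is undecidable whether a method satisfying (1) has $\mathcal E_\infty(T)\to0$.*

*Proof.* Proposition 4 in the appendix gives a rational triple with $q=6$ and $|I|=|V|=5$ that is nonnegative exactly when the instance has no solution. Apply Algorithm 1 to its line system.

Step 1 on its own is a balanced interpolating method. By Theorem 1, the register $x$ has average gap $O(T^{-1/2})$. Since $F$ is $m$-Lipschitz, the upper bounds reduce to estimating $s_k=d(x_k,y_k)$, where $s_0=0$.

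**Proof of (2).** By Proposition 2 there is no realization. Lemma 2 gives
$$s_{k+1}\le(1-1/\nu)(s_k+m\eta)+(2\nu+1)\eta.\tag{8}$$
Hence $s_k+m\eta\le C_1\eta$ for some constant $C_1$.

**Proof of (1).** There is no Euclidean realization, so (8) holds as long as $\kappa(s_k+m\eta)^2\le1/\nu$. If $T\ge\nu C_1^2\kappa$, induction again gives $s_k+m\eta\le C_1\eta$. For smaller $T$, the first bound of Lemma 2 gives $s_k\le(m+37)\eta T=O(\kappa/\sqrt T)$.

**Proof of (3).** Fix $T$. Take 61-dimensional manifolds from Proposition 2(3), with errors tending to zero. To each apply Lemma 1 with $A=\{o\}$, $f=0$ and $\varepsilon\to0$, and put $r=h^+$. Then multiply all distances by $R=\sqrt T$. For each test put $\mu_\pm=p_\alpha\#_{1/2}p_{\pm j}$.

In the ultralimit we have a realization at scale $R$. By Lemma 1(2), the segments from $r$ to the $p_j$ and to the $\mu_\pm$ pass through $o$. For each test, the triangle $p_\alpha p_jp_{-j}$ is flat by Fact 2 of the appendix. Therefore, for $\sigma\in[0,1]$,
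$$d(o,\mu_\pm)=a_\pm R,\qquad(o\#_\sigma p_\alpha)\#_{1/2}(o\#_\sigma p_{\pm j})=o\#_\sigma\mu_\pm .\tag{9}$$

In each manifold, assign a segment $\Gamma_i$ to each reflection. Use $[r,p_j]$ for the one producing $z_j$, $[p_j,p_{-j}]$ for the one producing $z_{-j}$, and $[\mu_\pm,r]$ for those in Step 3. Define
$$f_i=\frac{d(\cdot,\Gamma_i)}{4m}\quad(i\le m-2),\qquad f_{m-1}=\tfrac12d(\cdot,r),\qquad f_m=d(\cdot,o),$$
and start at $x_0=o$. Then $F(y)-F(o)\ge\frac14d(o,y)$, so $o$ is the minimizer. In Step 1, the first $m-1$ maps move $x$ by less than $\eta$ in total, and $P_m$ returns it to $o$.

We claim that $y_k$ converges, along the ultrafilter, to the point of $[o,r]$ at distance $k\eta/2$ from $o$. Suppose $y$ converges to the point at distance $s\le R/2$, and follow one loop.

At each reflection, both arguments converge to points of the corresponding limit segment. Their distances to $\Gamma_i$ thus fall below $\eta/(4m)$, and $P_i$ projects both exactly onto $\Gamma_i$. The extrapolation then takes place on the geodesic containing $\Gamma_i$, so it converges to the corresponding point of the limit segment.

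It follows that $z_\alpha$ converges to $o\#_{s/R}p_\alpha$. By (9), the points of Step 3 converge to the points of $[o,r]$ at distances $2a_\pm^2s\le R$. The mean of these distances is $s$, and Step 5 adds $\eta/2$. Since $T\eta/2=R/2$, the induction reaches $k=T$. Hence
$$\mathcal E_\infty(T)\ge\frac1T\sum_{k=1}^T\frac{k\eta}8\ge\frac{\sqrt T}{16}.\qquad∎$$

**Remark 1.** A single algebraic extrapolation coefficient $\tau_0>1$, however close to 1, suffices for Theorem 2. Indeed $x\#_\tau(x\#_{\tau'}y)=x\#_{\tau\tau'}y$, so $\tau_0$ and interpolation generate every coefficient in Algorithm 1.

**Corollary 1.** *There is a fixed pattern of instructions for which the set of real coefficients with $\mathcal E_\infty(T)\to0$ is not semialgebraic. Moreover, for some $n$, the closure of the set of matrices $(\langle\overrightarrow{ox_i},\overrightarrow{ox_j}\rangle)_{i,j\le n}$ arising in Hadamard manifolds is not semialgebraic. In particular, it has no semidefinite representation.*

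*Proof.* Let $Q_\theta$ be the plane rotation by $\theta$. Take the single matrix $\mathrm{diag}(1,Q_\theta)$, with $v=(1,1,0)$ and $\ell=\frac12(\lambda,1,0)$, where $0<\lambda<1$. This triple is nonnegative exactly when $\cos j\theta\ge-\lambda$ for all $j\ge0$. Equivalently, $Q_\theta$ has odd finite order $k$ with $\cos(\pi/k)\le\lambda$.

For each $\lambda$ there are finitely many such rotations, and their number is unbounded as $\lambda\to1$. The finite fibers of a semialgebraic family have bounded size [13], so this set of pairs $(\lambda,Q_\theta)$ is not semialgebraic. By Proposition 2 and the proof of Theorem 2, it is semialgebraically definable from either set in the statement. ∎

## 4 The Line System

We now prove Proposition 2. The tests force a flat region and a convex cone inside it. Branching geodesics then force that cone to contain a whole matrix orbit.

### 4.1 Construction

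Form a directed graph on $I\cup\{0,*\}$ with edges $0\to i$ and $i\to*$ for $i\in I$, and an edge $*\to0$. The edge $e=(0,i)$ carries the matrix $B_e=\mathrm{diag}(1,S_i)$. The other edges carry the identity of $\mathbb R^{q+1}$. Put $\mu=1/(4|I|+4)$.

There is a Euclidean space $E$, spanned by the images of isometric linear maps $U_i:\mathbb R^{q+1}\to E$, one for each node, such that
$$U_j^*U_i=\mu B_e\ \text{ for }e=(i,j),\qquad U_j^*U_i=0\ \text{ for distinct nonadjacent nodes.}$$
Indeed, the prescribed Gram matrix is within $1/4$ of the identity in operator norm. Call $U_i^*z$ the *$i$-th block* of $z$. The blocks form a system of linear coordinates on $E$.

Let $c=(1,0)\in\mathbb R\times\mathbb R^q$. We use the following vectors.

- The family $\mathcal G$ consists of vectors with a single nonzero block. That block is either $(1,\pm e_k)$ at any node, or $(0,v)$ with $v\in V$ at node $0$. This family spans $E$.
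- For an edge $e=(i,j)$, the vector $b_e$ has blocks $i$ and $j$ equal to zero and all other blocks equal to $c$. The family $\mathcal Y_e$ consists of the vectors $b_e\pm U_ix$, with $x$ a coordinate vector of $\mathbb R^{q+1}$.
- For the same edge, take the vector whose only nonzero block is $c$ at $j$, and let $w_e$ be its projection onto $b_e^\perp$. Then $w_e\neq0$, and $w_e$ is orthogonal to $b_e$ and to the image of $U_i$.
- Finally, $t=-U_0(1,\ell)$.

Write $\hat z=z/|z|$. The system has one line for each vector listed, one line $h_e$ for each edge, and two further lines $u$ and $u'$. Its tests are:

- **(T1)** $(\pm z,\,z',\,\pm\hat z\cdot\hat z')$ for all listed vectors $z,z'$;
- **(T2)** $(w_e,h_e,-1)$, and $(y,h_e,0)$ for $y\in\mathcal Y_e$;
- **(T3)** $(z,u,0)$ for $z\in\mathcal G$, and $(h_e,u,0)$ for every edge $e$;
- **(T4)** $(u,u',1)$ and $(t,u',-1)$.

The dependence on the data is as claimed in Proposition 2.

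In a Euclidean realization centered at $o$, (T1) makes $\hat z\mapsto p_z$ the restriction of a linear isometry of $E$. By (T3), $p_u$ is orthogonal to its image, whereas (T4) gives $p_u=-p_t$. This contradiction proves part (1).

### 4.2 A realization implies nonnegativity

By (T1) and Proposition 3 in the appendix, there is an isometric embedding $\Phi$ of a convex neighborhood $P$ of $0\in E$, with $\Phi(0)=o$. Here $P$ is the convex hull of the vectors $\pm\hat z$ for a basis chosen from $\mathcal G$.

For every listed $z$, Fact 1 gives $d(p_z,\Phi y)\le|\hat z-y|$ on $P$. In particular $\Phi(\sigma\hat z)=o\#_\sigma p_z$ for small $\sigma>0$. For a point $p$ at distance 1 from $o$, set
$$\psi_p(y)=d^2(p,\Phi y)-|y|^2-1 .$$
This function is convex and vanishes at $0$. Inequality (2) gives
$$\psi_p(\sigma\hat z)\le-2\sigma\langle\overrightarrow{op},\overrightarrow{op_z}\rangle.\tag{10}$$
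Define the convex cone
$$K'=\{y\in E:\ \psi_{p_u}(\sigma y)\le0\text{ for all small }\sigma>0\}.$$
It contains $\mathcal G$, by (T3) and (10). For $y\in K'$, (T4) gives
$$2=d(p_u,p_t)\le\sqrt{1+\sigma^2|y|^2}+|\hat t-\sigma y| .$$
Letting $\sigma\to0$ shows that $t\cdot y\le0$. That is,
$$(1,\ell)\cdot U_0^*y\ge0\qquad\text{for all }y\in K'.\tag{11}$$

**Step 1: if $y\in\operatorname{cone}\mathcal Y_e$, $\beta>0$ and $y+\beta\hat w_e\in K'$, then $y\in K'$.**

Write $h=p_{h_e}$ and $w=\hat w_e$. By (T2), (10) and convexity, $d(h,\Phi z)\le|z+w|$ for all small $z$ in the cone generated by $\mathcal Y_e$ and $w$. The point $o$ is the midpoint of $h$ and $p_{w_e}$, so (2) gives
$$d^2(h,\Phi z)+d^2(p_{w_e},\Phi z)\ge2+2|z|^2=|z+w|^2+|z-w|^2 .$$
Hence $d(h,\Phi z)=|z+w|$ for these $z$.

For small $\sigma$, put $z_1=\sigma(y+\beta w)$ and $\tau=\sigma\beta/(1+\sigma\beta)$, and let
$$z_2=(1-\tau)z_1-\tau w=(1-\tau)\sigma y .$$
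The distances just found show that $\Phi z_2=\Phi z_1\#_\tau h$. By (T3), $d^2(p_u,h)=2$. Inequality (2) now gives $\psi_{p_u}(z_2)\le(1-\tau)\psi_{p_u}(z_1)\le0$. Thus $y\in K'$.

**Step 2: for each edge $e=(i,j)$, we have $B_e(U_i^*K')\subset U_j^*K'$.**

Let $z\in K'$ and $x=U_i^*z$. Then $z-U_ix$ has $i$-th block zero. Fix $\Lambda\ge1$ so large that every block of $\Lambda b_e+w_e$ other than the $i$-th is a positive multiple of $c$. Its $i$-th block is zero.

The vector $c$ is interior to the cone generated by the $(1,\pm e_k)$. So for large $\Lambda'$,
$$\Lambda'(\Lambda b_e+w_e)-(z-U_ix)\in\operatorname{cone}\mathcal G\subset K'.$$
Adding $z$ gives $y+\Lambda'w_e\in K'$, where $y=\Lambda'\Lambda b_e+U_ix$. For large $\Lambda'$ we also have $y\in\operatorname{cone}\mathcal Y_e$. Step 1 gives $y\in K'$, and $U_j^*y=\mu B_ex$.

Now start from $(0,v)\in U_0^*K'$ and apply Step 2 around the cycles $0\to i\to*\to0$. This gives $(0,Wv)\in U_0^*K'$ for every product $W$. By (11), $\ell\cdot Wv\ge0$, which proves part (2).

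### 4.3 Realizing the system on manifolds

Assume the triple is nonnegative. Define
$$C=\{(\delta,x)\in\mathbb R\times\mathbb R^q:\ \delta+\ell\cdot Wx\ge0\text{ for every product }W\}.$$
This closed convex cone is invariant under every $B_e$. It contains $\{\delta\ge|x|\}$ and each $(0,v)$ with $v\in V$. Put
$$\varphi(z)=\max_i\operatorname{dist}(U_i^*z,C),\qquad K=\{\varphi=0\}.$$
Then $\varphi$ is convex and $\mathcal G\subset K$. Since $t\cdot z\le0$ on $K$, we have $\operatorname{dist}(\hat t,K)=1$.

For $e=(i,j)$, let $A_e$ be the intersection of the cone $\{\beta b_e+U_ix:|x|\le\beta\}$ with the closed unit ball of $E$. It contains $\hat y$ for all $y\in\mathcal Y_e$, and $\operatorname{dist}(\hat w_e,A_e)=1$.

**The function $\varphi$ is $A_e$-monotone.** Let $p=\beta b_e+U_ix\in A_e$. Its $i$-th block is $x$. Its $j$-th block is $\mu B_ex$, which is no farther from $C$ than $x$ is. Every other block is within $\beta/4$ of $\beta c$, and so lies in $C$. Thus $\varphi(p)=\operatorname{dist}(x,C)$, and we may assume this is positive.

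Let $\bar x$ be the projection of $x$ onto $C$. Since $|\bar x|\le|x|$ and $b_e$ is orthogonal to the image of $U_i$, the point $\beta b_e+U_i\bar x$ lies in $A_e$. Any normal vector $\nu$ at $p$ therefore satisfies $U_i^*\nu\cdot(x-\bar x)\ge0$. Hence, for $\sigma\ge0$,
$$\varphi(p+\sigma\nu)\ge\operatorname{dist}(x+\sigma U_i^*\nu,C)\ge\varphi(p).$$

**The manifolds.** Start with $\mathcal M=E$, $o=0$ and $f=\varphi$. Apply Lemma 1 successively to the $J=2|I|+1$ sets $A_e$; part (3) of the lemma permits each further step. Let $p_{h_e}$ be the point $h^+$ created for $e$.

We obtain a Hadamard manifold containing $E$, with a 1-Lipschitz projection $\Pi$ onto $E$ that sends every $p_{h_e}$ to $0$. It carries a $g$-convex function $f$ satisfying
$$\varphi\circ\Pi\le f\le\varphi\circ\Pi+J\varepsilon\,d^2(o,\cdot).$$
The compact convex set $A_*=\{f\le J\varepsilon\}\cap\bar B(o,1)$ contains $o$, every $\hat z$ with $z\in\mathcal G$, and every $p_{h_e}$. Apply Lemma 1 once more, to $A_*$ and the zero function, and set $p_{\pm u}=h^\pm$. Finally, for the listed vectors $z$ and the remaining ends, set
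$$p_{\pm z}=\pm\hat z,\qquad p_{-h_e}=\hat w_e,\qquad p_{u'}=p_u,\qquad p_{-u'}=\hat t .$$

By Lemma 1(1), all required equations hold exactly, except those asserting $d(p_{h_e},\hat w_e)=2$ and $d(p_u,\hat t)=2$. Both of these distances are at most 2. The first is at least $2-3\varepsilon$ by Lemma 1(2).

For the second, $\Pi(A_*)$ lies in $\{\varphi\le J\varepsilon\}\cap\bar B(0,1)$. These compact sets decrease to $K\cap\bar B(0,1)$ as $\varepsilon\to0$. So $d(\hat t,A_*)\to1$, and Lemma 1(2) gives $d(p_u,\hat t)\to2$. The dimension is $\dim E+J+1$, as claimed. This completes the proof of Proposition 2. ∎

## 5 Conclusion

For fixed-coefficient proximal splitting of Lipschitz finite sums, with step size proportional to $T^{-1/2}$, the answer to (Q) depends on extrapolation. Without it, the rate $O(T^{-1/2})$ extends from the real line to all Hadamard manifolds. With it, no procedure can decide whether the curvature bound is needed.

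The reduction uses many nonsmooth components. It leaves open the corresponding question for a single objective and for smooth components.

## References

1. M. Bačák. Computing medians and means in Hadamard spaces. *SIAM J. Optim.* 24 (2014).
2. A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.
3. I. D. Berg, I. G. Nikolaev. Quasilinearization and curvature of Aleksandrov spaces. *Geom. Dedicata* 133 (2008).
4. R. L. Bishop, B. O'Neill. Manifolds of negative curvature. *Trans. Amer. Math. Soc.* 145 (1969).
5. M. Bridson, A. Haefliger. *Metric Spaces of Non-Positive Curvature.* Springer, 1999.
6. C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815.
7. C. Criscitiello, N. Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. *COLT*, 2023.
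8. Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145 (2014).
9. *Finite subsets of CAT(0) spaces.* arXiv:2612.45714.
10. R. E. Greene, H. Wu. $C^\infty$ convex functions and manifolds of positive curvature. *Acta Math.* 137 (1976).
11. M. Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces*, §1.19+. Birkhäuser, 1999.
12. L. Hamilton, A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*, 2021.
13. R. Hardt. Semi-algebraic local-triviality in semi-algebraic mappings. *Amer. J. Math.* 102 (1980).
14. T. Kondo. CAT(0) spaces and expanders. *Math. Z.* 271 (2012).
15. E. Post. A variant of a recursively unsolvable problem. *Bull. Amer. Math. Soc.* 52 (1946).
16. T. Neary. Undecidability in binary tag systems and the Post correspondence problem for five pairs of words. *STACS*, 2015.
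17. M. Paterson. Unsolvability in $3\times3$ matrices. *Stud. Appl. Math.* 49 (1970).
18. S. Ohta, M. Pálfia. Discrete-time gradient flows and law of large numbers in Alexandrov spaces. *Calc. Var.* 54 (2015).
19. Y. Shu, J. Jiang, L. Shi, T. Wang. Revisit first-order methods for geodesically convex optimization. arXiv:2504.06814.
20. A. Taylor, J. Hendrickx, F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.* 27 (2017).
21. T. Toyoda. An intrinsic characterization of five points in a CAT(0) space. arXiv:1907.09074.
22. M.-T. Wang. Generalized harmonic maps and representations of discrete groups. *Comm. Anal. Geom.* 8 (2000).
23. H. Zhang, S. Sra. First-order methods for geodesically convex optimization. *COLT*, 2016.

## Appendix: Some Known Facts

Let $X$ be a CAT(0) space and $E$ a Euclidean space.

**Fact 1.** Let $\Phi$ be an isometric embedding of a convex subset of $E$ into $X$, and let $p\in X$ and $z\in E$. Then $y\mapsto d^2(p,\Phi y)-|z-y|^2$ is convex. This is a restatement of (2).

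**Fact 2.** If a triangle in $X$ attains equality in (2) at $\tau=1/2$, then its convex hull is isometric to the Euclidean comparison triangle. Indeed, Fact 1 gives equality for all $\tau$. The first variation formula then shows that a vertex angle equals its comparison angle, and the flat triangle lemma applies [5, II.3.6 and II.2.9].

**Proposition 3.** *Let $z_1,\dots,z_n$ be a basis of $E$ consisting of unit vectors. Every isometric map $\Phi:\{0,\pm z_1,\dots,\pm z_n\}\to X$ extends isometrically to the convex hull.*

*Proof.* Suppose $\Phi$ has been extended to $P=\operatorname{conv}\{0,\pm z_1,\dots,\pm z_j\}$. Put $z=z_{j+1}$ and $p_\pm=\Phi(\pm z)$. Fact 1 gives $d(p_\pm,\Phi y)\le|y\mp z|$ on $P$. Since $\Phi(0)$ is the midpoint of $p_+$ and $p_-$, inequality (2) forces equality.

Define $\Phi((1-\tau)y\pm\tau z)=\Phi y\#_\tau p_\pm$. By Fact 2, this map is isometric on each of the two pyramids over $P$. A segment joining the pyramids crosses $P$, so $\Phi$ is 1-Lipschitz on their union.

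For $y'$ in one pyramid, the function $y\mapsto d^2(\Phi y',\Phi y)-|y'-y|^2$ is convex and nonpositive on the other. It therefore vanishes identically as soon as it vanishes at one relative interior point. The points $\pm z/2$ are relative interior points, and their distance is preserved. Hence all distances from $\pm z/2$ are preserved. Applying the same observation to an arbitrary $y'$ shows that all distances are preserved. ∎

**Proposition 4 (after [15, 17]).** *From an instance of Post's problem with five pairs one can compute a rational triple $(S,V,\ell)$, with $q=6$ and $|I|=|V|=5$, that is nonnegative exactly when the instance has no solution.*

*Proof.* Write the words over the digits $\{1,2\}$ and read them in base 3, so that distinct words have distinct values. Let $a$ and $b$ be the values of the two concatenations of a sequence of pairs. Appending pair $i$ acts affinely on $(a,b)$, and hence by an integer matrix $S_i$ on $(1,a,b,a^2,ab,b^2)$.

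Let $V$ consist of the vectors of the five one-term sequences, and let $\ell$ represent $2(a-b)^2-1$. This quantity is negative exactly when $a=b$. Dividing the $S_i$ and $\ell$ by a large integer gives the required norm bounds and changes no sign. ∎
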